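\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{auxlemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Elementary Asymptotics for the Local Linear Estimator\\
of Truncated Conditional Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truncated conditional expectation can be estimated by a local linear quantile
regression followed by a local linear mean regression. \citet{olma} showed that
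this estimator is asymptotically equivalent to an oracle, obtained its normal
limit, and expanded it in an estimated truncation level. This paper gives a
short, self-contained proof of all three results, with the original
assumptions, bandwidth ranges, and remainder rates. Both stages are handled by
one pointwise inequality for the check function, which separates the
observations near the true quantile curve from the rest. The proof needs no
chaining, convexity lemma, or Bahadur representation. Its probabilistic tools
are the inequalities of Markov and Chebyshev and Lyapunov's central limit
theorem.
\end{abstract}

\section{Introduction}

The mean of an outcome below one of its quantiles describes the lower tail of a
distribution by a single number. In finance it is known as the expected
shortfall, and in program evaluation it yields bounds on treatment effects
under sample selection or manipulation \citep{lee,gerard}. With an outcome $Y$
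and a covariate $X$, its conditional version is
\[
m(\eta,x)=\E[Y\mid Y\le Q(\eta,X),\,X=x],
\]
where $Q(\eta,x)$ is the $\eta$-quantile of $Y$ given $X=x$.

\citet{olma} estimates $m(\eta,x_0)$ in two local linear stages. His main
result is that the estimated quantile function can be treated as known, so that
the estimator has the normal limit of an ordinary local linear regression (his
Lemma~1 and Theorem~1). He also determines the effect of estimating $\eta$ (his
Theorem~2). The proofs run through nine auxiliary lemmas. For known $\eta$, the
first-stage rate is taken from \citet{fht}. For estimated $\eta$, it is derived
from an analysis of a bandwidth-dependent population minimizer following
\citet{gs}, two stochastic equicontinuity lemmas following \citet{bickel}, and
the convexity lemma of \citet{pollard}.

In this paper, I prove the three results, including the first-stage rate,
without any of these ingredients. The idea is to draw a band of half-width $t$
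around the true quantile curve. Outside the band, the check loss is bounded
below by a linear function of the fitted value. Inside, it is a linear function
plus an absolute value. The triangle inequality then shows that the error
$\theta$ in the first-stage coefficients satisfies
\[
\big(\tfrac14\lambda_{\min}(H)-\|g\|\big)\,\|\theta\|\le 2tH_{11},
\]
where the matrix $H$ and the vector $g$ are kernel averages that do not involve
the fitted line. The rate follows from Chebyshev's inequality, and an estimated
level merely adds a negligible term to $g$. The same band settles the second
stage. As long as the fitted line stays in the band, the generated outcomes of
all observations outside it are exactly linear in the first-stage error, and
the observations inside it leave a remainder of order $t^2$.

\paragraph*{Related Literature.}
The estimator and the three results are due to \citet{olma}, and the
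contribution here is the proof. The underlying moment condition was used
earlier by \citet{lx}. Related two-step estimators are studied for linear
models by \citet{barendse} and \citet{htz}, and within bins, under a condition
on the first-stage estimator, by \citet{lzh}. The connection between truncated
means and the check loss is well known; see \citet{ru}.

The shortest earlier route to the first-stage rate that I know is the convexity
method of \citet{pollard} and \citet{hp}. It expands the criterion
quadratically at each parameter value, makes the expansion uniform on compact
sets, and then localizes the minimizer. That method also delivers the limit
distribution of the quantile estimator, which is not needed here. The
inequality above replaces its three steps by a comparison of the criterion at
two points.

Splitting a sample by the size of the residuals is an established device.
\citet{kp} combine it with the triangle inequality for $\ell_1$ regression with
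outliers. \citet{tsakonas} and \citet{dns} bound the Hessian of the Huber loss
from below by the Gram matrix of the observations with small residuals. My
matrix $H$ plays that role for the check loss, with a shrinking band, and $H/2$
is the Hessian estimator of \citet{powell} computed from the true residuals. In
the second stage, I keep two ideas from \citet{olma}: factoring the fitted
coefficients out of the linear term, and bounding the remainder by Markov's
inequality, for which he credits \citet{kato}. The pointwise bound on that
remainder also follows from the identity of \citet{knight}. The analysis of the
oracle is the textbook one \citep{fg} and is included for completeness.

\paragraph*{Outline of the Paper.}
Section~\ref{sec:est} recalls the estimator, Section~\ref{sec:asy} states the
assumptions and results, and Section~\ref{sec:con} offers closing remarks. All
proofs are in Appendix~\ref{sec:proofs}.

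\section{Estimator}\label{sec:est}

This section fixes the notation for the estimator of \citet{olma}. The
covariate is scalar and $x_0$ is the evaluation point. Let $k$ be a kernel,
$k_b(s)=k(s/b)/b$, and $\rho_u(y)=y(u-\one{y\le0})$. For a level $u\in(0,1)$
and a bandwidth $a$, the first stage fits the line
$\wh Q(u,x)=\wh q_0(u)+\wh q_1(u)(x-x_0)$, whose coefficients are any
measurable minimizer of
\[
\sum_{i=1}^n k_a(X_i-x_0)\,\rho_u\big(Y_i-\beta_0-\beta_1(X_i-x_0)\big).
\]
The second stage uses a bandwidth $h$. For a variable $W$ with sample values
$W_i$, let $\mc L[W]$ be the intercept $\beta_0$ obtained by minimizing
\[
\sum_{i=1}^n k_h(X_i-x_0)\big(W_i-\beta_0-\beta_1(X_i-x_0)\big)^2 .
\]
With the generated outcome
\[
\psi(u,q)=\frac1u\Big(Y\one{Y\le q}-q\big(\one{Y\le q}-u\big)\Big),
\]
the estimator at level $u$ and the oracle at level $\eta$ are
\[
\wh m(u)=\mc L\big[\psi(u,\wh Q(u,X))\big],\qquad
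\wt m=\mc L\big[\psi(\eta,Q(\eta,X))\big].
\]
One reports $\wh m(\eta)$ if the level is known and $\wh m(\wh\eta)$ if it is
estimated by $\wh\eta$. The events on which $\wh\eta\notin(0,1)$ or the least
squares problem is singular will have vanishing probability, and the estimators
may be defined arbitrarily there.

\section{Asymptotic Properties}\label{sec:asy}

Throughout, $b_n\prec c_n$ means $b_n/c_n\to0$, and $b_n\asymp c_n$ means that
this ratio stays between two positive constants. Derivatives at an endpoint of
the support are one-sided.

\subsection{Assumptions}

The conditions and their numbering are those of \citet{olma}.

\begin{assumption}\label{a1}
The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a continuously
distributed pair $(X,Y)$. The support $\mc X$ of $X$ is an interval containing
$x_0$, and $0<\eta<1$.
\end{assumption}

\begin{assumption}\label{a2}\leavevmode
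\begin{enumerate}[label=(\alph*),nosep]
\item The function $Q(\eta,\cdot)$ has a Lipschitz derivative on $\mc X$.
\item $X$ has a positive, continuous density $f_X$ on $\mc X$.
\item For some $\delta>0$, the conditional density $f_{Y|X}(y|x)$ is positive
and continuous on the set where $x\in\mc X$ and $|y-Q(\eta,x)|\le\delta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a3}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The function $m(\eta,\cdot)$ has two continuous derivatives on $\mc X$.
\item The function $x\mapsto\Var[Y\mid Y\le Q(\eta,x),X=x]$ is continuous on
$\mc X$ and lies between two positive constants.
\item For some $\xi>0$,
$\sup_{x\in\mc X}\E[|Y|^{2+\xi}\one{Y\le Q(\eta,X)}\mid X=x]<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a4}
The kernel is a symmetric, continuous probability density that vanishes outside
$[-1,1]$. Each bandwidth $b\in\{a,h\}$ satisfies $b\to0$ and $nb\to\infty$.
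\end{assumption}

Assumption~\ref{a3} is used only to analyze the oracle. Comparing the estimator
with the oracle requires no moments of $Y$.

\subsection{Asymptotic Distribution}

Both theorems rest on the following expansion, which treats known and estimated
levels together. The estimator $\wh\eta$ may depend on the sample in any way.
Put
\[
v_n=(nh)^{-1/2},\qquad r_n=a^2+(na)^{-1/2},\qquad
w_n=a^2+h^2+(a+h)(a^3n)^{-1/2}.
\]

\begin{lemma}\label{lem:main}
Under Assumptions~\ref{a1}, \ref{a2}, and~\ref{a4}, if $\wh\eta-\eta=O_p(r_n)$,
then
\[
\wh m(\wh\eta)=\wt m+\frac{\wh\eta-\eta}{\wh\eta}\big(Q(\eta,x_0)-\wt m\big)
+O_p(w_nv_n+w_n^2).
\]
In particular, $\wh m(\eta)-\wt m=O_p(w_nv_n+w_n^2)$, which is
$O_p(h^4+(nh)^{-1})$ when $a\asymp h$.
\end{lemma}

The case $\wh\eta=\eta$ is Lemma~1 of \citet{olma}. No relation between the two
bandwidths is imposed, and $w_n$ need not tend to zero.

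To describe the limit distribution, let $\mc D$ be $[-1,1]$, $[0,1]$, or
$[-1,0]$ according to whether $x_0$ is an interior point, the left endpoint, or
the right endpoint of $\mc X$. With $z(s)=(1,s)^\top$, define
\[
S=\int_{\mc D}z(s)z(s)^\top k(s)\,ds,\qquad k^*(s)=(1,0)S^{-1}z(s)\,k(s).
\]
The matrix $S$ is positive definite because $k$ is positive on a subinterval of
$\mc D$. The usual local linear constants are $\mu=\int_{\mc D}s^2k^*(s)\,ds$
and $\kappa=\int_{\mc D}k^*(s)^2\,ds$.\footnote{In the interior, $k^*=k$. At an
endpoint,
$k^*(s)=(\bar\mu_2-\bar\mu_1|s|)k(s)/(\bar\mu_0\bar\mu_2-\bar\mu_1^2)$ with
$\bar\mu_j=\int_0^1s^jk(s)\,ds$. Hence $\mu$ and $\kappa$ agree with the
constants in \citet{olma}.}

\begin{theorem}[\citealp{olma}, Theorem 1]\label{th:clt}
Under Assumptions~\ref{a1}--\ref{a4}, if $h(nh)^{-1/6}\prec a\prec\sqrt h$,
then
\[
\sqrt{nh}\,\big(\wh m(\eta)-m(\eta,x_0)-\mc B_nh^2\big)
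\xrightarrow{d}\mc N(0,V),
\]
where $\mc B_n=\frac12\mu\,\partial_x^2m(\eta,x_0)+o_p(1)$ and
\[
V=\frac{\kappa}{\eta f_X(x_0)}\Big(\Var[Y\mid Y\le Q(\eta,x_0),X=x_0]
+(1-\eta)\big(Q(\eta,x_0)-m(\eta,x_0)\big)^2\Big).
\]
\end{theorem}

\subsection{Estimated Truncation Quantile Level}

For an estimated level, it only remains to replace the coefficient of
$\wh\eta-\eta$ in Lemma~\ref{lem:main} by its limit.

\begin{theorem}[\citealp{olma}, Theorem 2]\label{th:eta}
Under Assumptions~\ref{a1}--\ref{a4}, if $a\asymp h$ and
$\wh\eta-\eta=O_p(h^2+v_n)$, then
\[
\wh m(\wh\eta)=\wt m+\partial_\eta m(\eta,x_0)\,(\wh\eta-\eta)
+O_p\big(h^4+(nh)^{-1}\big),
\]
and $\partial_\eta m(\eta,x_0)=\big(Q(\eta,x_0)-m(\eta,x_0)\big)/\eta$.
\end{theorem}

The original statement asks for a deterministic sequence $\eta_n=\eta+O(h^2)$
such that $\wh\eta-\eta_n=O_p(v_n)$. This implies the condition above. The
sequence $\eta_n$ serves to center the equicontinuity arguments, so the present
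proof has no use for it.

\section{Conclusions}\label{sec:con}

The oracle equivalence, the normal limit, and the estimated-level expansion of
\citet{olma} all follow from splitting the sample along a band around the true
quantile curve. After this split, only a fixed number of kernel averages have
to be controlled, and none of them contains the fitted line. One argument
therefore covers interior and boundary points, equal and unequal bandwidths,
and known and estimated truncation levels.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

Assumptions~\ref{a1}, \ref{a2}, and~\ref{a4} are in force, $n$ is sufficiently
large, and $C$ is a generic constant. I abbreviate $Q(x)=Q(\eta,x)$,
$m(x)=m(\eta,x)$, $\wh Q(x)=\wh Q(\wh\eta,x)$, and $\eps=Y-Q(X)$. For
$b\in\{a,h\}$, let
\[
U_b=\frac{X-x_0}{b},\qquad Z_b=(1,U_b)^\top,\qquad
\A_b[W]=\frac1n\sum_{i=1}^nk_b(X_i-x_0)W_i .
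\]
The average $\A_b$ has nonnegative weights and involves only observations with
$X\in\mc X_b=\mc X\cap[x_0-b,x_0+b]$. For these, $\|Z_b\|\le2$ in the Euclidean
norm.

The errors of the fitted line and of the tangent line are
$\wh d=\wh Q(X)-Q(X)$ and $d^*=Q(x_0)+Q'(x_0)(X-x_0)-Q(X)$. With
$\theta_b=\big(\wh q_0(\wh\eta)-Q(x_0),\ b(\wh q_1(\wh\eta)-Q'(x_0))\big)^\top$,
they satisfy
\begin{equation}\label{eq:d}
\wh d=d^*+Z_b^\top\theta_b,\qquad |d^*|\le Cb^2\ \text{ for }X\in\mc X_b,
\end{equation}
where the bound comes from Assumption~\ref{a2}(a).

For $t>0$, let $B=\one{|\eps|\le t}$ indicate the band, and let
$J=\one{\eps<-t}+B/2$. For all $u\in(0,1)$ and $d\in\mathbb R$,
\begin{equation}\label{eq:band}
\rho_u(\eps-d)\ \ge\ (u-J)(\eps-d)+\tfrac12B\,|\eps-d|,
\qquad\text{with equality if }|d|\le t.
\end{equation}
To see this, write $\rho_u(y)=(u-\frac12)y+\frac12|y|=\max\{uy,(u-1)y\}$.
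Inside the band, the first form gives equality. Outside, the right-hand side of
\eqref{eq:band} is one of the two terms in the maximum, and it is the larger
one when $\eps-d$ has the sign of $\eps$.

\subsection{Auxiliary Lemmas}

\begin{auxlemma}\label{lem:avg}
Let $W=\phi_n(X,Y)$ for nonrandom functions $\phi_n$, with $|W|\le c_n$ when
$X\in\mc X_b$. For each integer $j\ge0$,
\[
\A_b[U_b^jW]=\int_{\mc D}s^jk(s)\,\E[W\mid X=x_0+bs]\,f_X(x_0+bs)\,ds
+O_p\big(c_n(nb)^{-1/2}\big).
\]
\end{auxlemma}

\begin{proof}
The integral is the mean of the left-hand side, whose variance is at most
$c_n^2(nb)^{-1}\int_{\mc D}k(s)^2f_X(x_0+bs)\,ds$. Apply Chebyshev's
inequality.
\end{proof}

The least squares formula and Lemma~\ref{lem:avg} with $\phi_n=1$ give
\begin{equation}\label{eq:L}
\mc L[W]=(1,0)\,\A_h[Z_hZ_h^\top]^{-1}\A_h[Z_hW],\qquad
\A_h[Z_hZ_h^\top]\xrightarrow{p}f_X(x_0)S.
\end{equation}
The map $\mc L$ is linear, and it sends an affine function of $X$ to its value
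at $x_0$.

\begin{auxlemma}\label{lem:first}
If $\wh\eta-\eta=O_p(r_n)$, then $\theta_a=O_p(r_n)$.
\end{auxlemma}

\begin{proof}
I drop the subscript $a$ from $\A$, $Z$, and $\theta$. Take any deterministic
$t=t_n$ with $r_n\prec t\prec1$, and set
\[
H=\A[BZZ^\top]/t,\qquad g=\A[(\wh\eta-J)Z]/t .
\]
By \eqref{eq:d}, $|d^*|\le t$ on $\mc X_a$, so \eqref{eq:band} is an equality
at $d^*$. In the band, $|\eps-d^*|\le2t$, and hence
$|\eps-\wh d|\ge|Z^\top\theta|-2t$. Since the loss of the fitted line is no
larger than that of the tangent line,
\begin{align*}
0&\ge\A\big[\rho_{\wh\eta}(\eps-\wh d)-\rho_{\wh\eta}(\eps-d^*)\big]\\
&\ge-t\,g^\top\theta+\tfrac12\A\big[B\big(|\eps-\wh d|-|\eps-d^*|\big)\big]\\
&\ge-t\|g\|\|\theta\|+\tfrac12\A\big[B|Z^\top\theta|\big]-2t^2H_{11}.
\end{align*}
Because $|Z^\top\theta|\le2\|\theta\|$, also
$2\|\theta\|\,\A[B|Z^\top\theta|]\ge\A[B(Z^\top\theta)^2]
\ge t\lambda_{\min}(H)\|\theta\|^2$. Therefore
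\begin{equation}\label{eq:first}
\big(\tfrac14\lambda_{\min}(H)-\|g\|\big)\,\|\theta\|\le2tH_{11}.
\end{equation}

Let $f_0=f_{Y|X}(Q(x_0)|x_0)>0$. By Assumption~\ref{a2},
$\Prob(\eps\le\pm t\mid X=x)=\eta\pm f_0t+o(t)$ uniformly on $\mc X_a$. The
difference and the average of these two probabilities are
\[
\E[B\mid X=x]=2f_0t+o(t),\qquad \E[J\mid X=x]=\eta+o(t).
\]
Apply Lemma~\ref{lem:avg} to $B/t$ and $(\eta-J)/t$ with
$c_n=1/t\prec(na)^{1/2}$. Together with $(\wh\eta-\eta)\A[Z]/t=o_p(1)$, this
gives
\[
H\xrightarrow{p}2f_0f_X(x_0)S,\qquad g\xrightarrow{p}0 .
\]
As $S$ is positive definite, \eqref{eq:first} yields $\theta=O_p(t)$.

The claim follows because $t/r_n$ may diverge arbitrarily slowly. Indeed, if it
failed, there would be $c>0$ and $n_1<n_2<\cdots$ such that $r_n\le j^{-2}$ and
$\Prob(\|\theta\|>j^2r_n)\ge c$ at $n=n_j$. Taking $t_n=jr_n$ at $n=n_j$ and
$t_n=\sqrt{r_n}$ elsewhere would contradict $\theta=O_p(t)$.
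\end{proof}

\subsection{Proofs of Lemma~\ref{lem:main} and Theorem~\ref{th:clt}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The definition of $\psi$ can be written in two ways:
\begin{equation}\label{eq:psi}
u\,\psi(u,q)=uq+\min\{Y-q,0\}=uY-\rho_u(Y-q).
\end{equation}
Use the first to change the level and the second to change the quantile. With
$\Delta=\rho_\eta(\eps)-\rho_\eta(\eps-\wh d)$, the result is
\[
\wh\eta\,\psi(\wh\eta,\wh Q(X))
=\eta\,\psi(\eta,Q(X))+(\wh\eta-\eta)\wh Q(X)+\Delta .
\]
Applying $\mc L$ and subtracting $\wh\eta\,\wt m$ gives the exact identity
\[
\wh\eta\,\big(\wh m(\wh\eta)-\wt m\big)
=(\wh\eta-\eta)\big(\wh Q(x_0)-\wt m\big)+\mc L[\Delta].
\]
By Lemma~\ref{lem:first}, replacing $\wh Q(x_0)$ by $Q(x_0)$ costs
$O_p(r_n^2)$, and $r_n\le w_n$. In view of \eqref{eq:L} and
$\wh\eta\xrightarrow{p}\eta>0$, it remains to prove that
\begin{equation}\label{eq:goal}
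\A_h[Z_h\Delta]=O_p(w_nv_n+w_n^2).
\end{equation}

Note that $\|\theta_h\|\le(1+h/a)\|\theta_a\|$ and $(1+h/a)r_n\le2w_n$. By
Lemma~\ref{lem:first} and \eqref{eq:d}, both $\theta_h$ and
$D_n=\sup_{x\in\mc X_h}|\wh Q(x)-Q(x)|$ are therefore $O_p(w_n)$. Let
$\zeta=\eta-\one{\eps\le0}$. Since $\E[\zeta\mid X]=0$, Lemma~\ref{lem:avg} and
\eqref{eq:d} give
\begin{equation}\label{eq:lin}
\A_h[Z_h\zeta\wh d\,]=\A_h[\zeta Z_hZ_h^\top]\,\theta_h+\A_h[Z_h\zeta d^*]
=O_p(v_nw_n)+O_p(v_nh^2)=O_p(w_nv_n).
\end{equation}

Now let $t>0$ be arbitrary. If $D_n\le t$ and $X\in\mc X_h$, then
\eqref{eq:band} is an equality at both $d=0$ and $d=\wh d$. As
$|\eta-J-\zeta|=B/2$, it follows that
\[
|\Delta-\zeta\wh d\,|
=\Big|(\eta-J-\zeta)\wh d+\tfrac12B\big(|\eps|-|\eps-\wh d|\big)\Big|
\le B|\wh d|\le tB .
\]
Moreover, $\E[B\mid X=x]\le Ct$ on $\mc X_h$, with $C$ independent of $t$ and
$n$. For $t\le\delta$ this holds because the conditional density is locally
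bounded, and for $t>\delta$ because $B\le t/\delta$. Thus $\A_h[tB]$ has mean
at most $Ct^2$. Markov's inequality with $t=Mw_n$ shows that, for every $M>0$,
\[
\Prob\big(\A_h[|\Delta-\zeta\wh d\,|]>M^3w_n^2\big)\le\Prob(D_n>Mw_n)+C/M .
\]
Hence $\A_h[Z_h(\Delta-\zeta\wh d\,)]=O_p(w_n^2)$. Adding \eqref{eq:lin} proves
\eqref{eq:goal}. The last sentence of the lemma follows by taking
$\wh\eta=\eta$ and noting that $w_n\asymp h^2+v_n$ when $a\asymp h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
I begin with the oracle. By \eqref{eq:psi},
$\psi(\eta,Q(X))=Q(X)+\min\{\eps,0\}/\eta$. Hence $e=\psi(\eta,Q(X))-m(X)$ has
conditional mean zero and conditional variance
\begin{align*}
\sigma^2(x)&=\eta^{-1}\E[\eps^2\mid\eps\le0,X=x]-(m(x)-Q(x))^2\\
&=\eta^{-1}\big(\Var[Y\mid Y\le Q(x),X=x]+(1-\eta)(Q(x)-m(x))^2\big).
\end{align*}
By Assumption~\ref{a3}, $\sigma^2$ is continuous and positive, and
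$\E[|e|^{2+\xi}\mid X=x]$ is bounded near $x_0$. The vector
$\sqrt{nh}\,\A_h[Z_he]$ is thus a sum of independent centered terms whose
absolute moments of order $2+\xi$ add up to $O((nh)^{-\xi/2})$. Its covariance
matrix tends to $\sigma^2(x_0)f_X(x_0)\int_{\mc D}z(s)z(s)^\top k(s)^2\,ds$.
Lyapunov's theorem and \eqref{eq:L} give
\[
\sqrt{nh}\,\mc L[e]\xrightarrow{d}
\mc N\big(0,\kappa\sigma^2(x_0)/f_X(x_0)\big)=\mc N(0,V).
\]
Next, $m(X)=m(x_0)+hm'(x_0)U_h+\frac12h^2m''(x_0)U_h^2+o(h^2)$ uniformly on
$\mc X_h$, and $\mc L[U_h^2]\xrightarrow{p}\mu$ by Lemma~\ref{lem:avg} and
\eqref{eq:L}. Consequently,
\begin{equation}\label{eq:oracle}
\wt m=m(x_0)+\big(\tfrac12\mu\,m''(x_0)+o_p(1)\big)h^2+\mc L[e].
\end{equation}

To pass to the estimator, put $\gamma=h/a$, so that
$w_n=a^2+h^2+(\gamma^{1/2}+\gamma^{3/2})v_n$. The two bandwidth conditions say
that $\gamma^3v_n\to0$ and $a^4\prec h^2$. Since $\gamma\le1+\gamma^3$, they
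imply $w_n^2=o(h^2+v_n)$, and in particular $w_n\to0$. Lemma~\ref{lem:main} now
gives $\wh m(\eta)-\wt m=o_p(1)h^2+o_p(1)v_n$. Add this to \eqref{eq:oracle}.
The first term becomes part of $\mc B_nh^2$, and the second is negligible after
multiplication by $\sqrt{nh}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:eta}}

\begin{proof}
Here $r_n\asymp w_n\asymp h^2+v_n$, so Lemma~\ref{lem:main} applies with
remainder $O_p(r_n^2)$. By \eqref{eq:oracle}, $\wt m=m(x_0)+O_p(r_n)$, whence
\[
\frac{Q(x_0)-\wt m}{\wh\eta}=\frac{Q(x_0)-m(x_0)}{\eta}+O_p(r_n).
\]
Multiplying by $\wh\eta-\eta=O_p(r_n)$ gives the expansion, since
$r_n^2\asymp h^4+(nh)^{-1}$. To identify the coefficient, note that by
Assumption~\ref{a2}(c), $Q(\cdot,x_0)$ is continuous near $\eta$ and
$u\,m(u,x_0)=\eta\,m(\eta,x_0)+\int_\eta^uQ(p,x_0)\,dp$ for $u$ near $\eta$.
Differentiating at $u=\eta$ yields the formula for $\partial_\eta m(\eta,x_0)$.
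\end{proof}

\end{document}
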